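\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bp}{\bar\pi}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\ent}{\mathrm{ent}}

\begin{document}
\title{Irreversible Langevin samplers and slow mixing: the worst case via large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding to the overdamped Langevin equation a drift that preserves the Gibbs measure never worsens the spectral gap, the asymptotic variance or the large deviations rate function. We show that this principle fails for the mixing time from the worst initial point, and we determine by how much. For every smooth positive target on $\R^d$ or on a closed connected manifold, with $d\ge3$, the supremum of the total variation mixing time over all smooth non-explosive drifts of this kind equals $\sum_k1/\Gamma_k$ up to universal constants. Here $\Gamma_k$ is the infimum of the reversible Donsker--Varadhan functional over measures that are spread evenly over a set of mass about $2^{-k}$. We obtain similar formulas for relative entropy and for the uniform distance. The upper bounds also hold for $d=2$, and they imply the spectral profile bound. The standard perturbation can itself be harmful. For every $d\geq2$ we construct a smooth strongly convex potential $U$ on $\R^d$, with unbounded Hessian, and a constant antisymmetric matrix $J$, such that the total variation mixing time is finite for the reversible sampler and infinite with the drift $\delta J\nabla U$, for every $\delta\ne0$.
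\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J25, 60J60, 65C05

\section{Introduction}

A common way to sample a probability measure $\bp(dx)\propto e^{-2U(x)}dx$ is to run the diffusion
\begin{equation}\label{sde}
dX_t=\left[-\nabla U(X_t)+C(X_t)\right]dt+dW_t,\qquad \operatorname{div}\big(Ce^{-2U}\big)=0 .
\end{equation}
The constraint on $C$ keeps $\bp$ invariant, and the choice $C=0$ gives the reversible Langevin sampler. The usual irreversible choice is $C=\delta J\nabla U$, with $J$ a constant antisymmetric matrix.

By many criteria $C=0$ is the worst choice. Hwang, Hwang-Ma and Sheu \cite{HHS} proved this for the spectral gap and for the asymptotic exponential rate of convergence in total variation. Rey-Bellet and Spiliopoulos \cite{RS} proved that the rate function of the empirical measure satisfies $I_C\ge I_0$, and deduced that the asymptotic variance cannot increase; see also \cite{DLP,HNW}. Work on the choice of $C$ has accordingly concentrated on the size of the gain, see for example \cite{CKRZ,FLLX,RS2,ZMSZ}.

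All these criteria describe long times. The length of the burn-in period is measured by the mixing time, the first time at which the law of $X_t$ is close to $\bp$ for every initial point. In this paper we ask whether irreversibility is also harmless for the mixing time and, if it is not, what can be guaranteed for an arbitrary drift.

There are related results in two areas. In the theory of advection and diffusion, an incompressible flow can lengthen the exit time from a domain \cite{INRZ}. It decreases the concentration of symmetric decreasing data on $\R^d$, but need not do so on the torus \cite{HRR}. For Markov chains, bounded changes of the edge weights can change mixing times by unbounded factors \cite{DP,Her}. Upper bounds that are stable under such changes come from the conductance profile \cite{FR,LK,MP} and from the spectral profile \cite{GMT,Gri}. The spectral profile bound uses only the Dirichlet form, so it applies to every $C$. It is not sharp for reversible chains \cite{Koz}. Hitting times do characterize the mixing times of a reversible chain \cite{HP}, but they change when a drift is added.

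Our first result identifies the worst mixing time over all drifts, for each given target in dimension $d\ge3$. Up to universal constants it is a series $\Theta$ built from the rate function $I_0$ (Theorems \ref{T:upper} and \ref{T:lower}). For entropy and for the uniform distance there is one further explicit term. Thus the functional that bounds $I_C$ from below in \cite{RS} also determines the worst burn-in, which may be much longer than the reversible one. On the torus the largest possible loss is proportional to the oscillation of $U$ (Theorem \ref{T:torus}).

Our second result is that neither convexity of $U$ nor the use of the standard drift prevents the loss. There is a strongly convex potential for which the reversible sampler is uniformly ergodic, while the sampler with drift $\delta J\nabla U$ is not, for any $\delta\ne0$ (Theorem \ref{T:convex}).

The mechanism is the same in both results. A target may have traps of many different masses, of which a reversible trajectory visits only a few. A drift cannot make the escape rate from a trap smaller, but it can carry the process from the exit of each trap into the next larger one. The waiting times then add up.

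Section \ref{S:main} states the results. The upper bounds are proved in Section \ref{S:upper} and the lower bounds in Section \ref{S:lower}. Section \ref{S:convex} constructs the convex potential.

\section{Main results}\label{S:main}

We work under the following assumption.

\medskip
\noindent{\bf (H)} The state space $E$ is $\R^d$ or a compact connected $d$-dimensional Riemannian manifold without boundary, and $d\ge2$. The potential $U$ is smooth and $\int_Ee^{-2U}dx<\infty$.
\medskip

We call a vector field $C$ \emph{admissible} if it is smooth, $\operatorname{div}(Ce^{-2U})=0$, and \eqref{sde} does not explode. The last condition is automatic when $C$ has compact support, since $E$ is complete and $\bp$ is finite. We write $P_t^C$ for the transition kernel and $\mathcal L_C=\frac12\Delta+(C-\nabla U)\cdot\nabla$ for the generator. The spaces $L^q$ and $H^1$ are taken with respect to $\bp$. The Dirichlet form and the reversible Donsker--Varadhan functional are
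\[
\cE(u,w)=\frac12\int_E\nabla u\cdot\nabla w\,d\bp,\qquad \cE(u)=\cE(u,u),\qquad I_0(p\bp)=\cE(\sqrt p).
\]
Unless stated otherwise, $a\lesssim b$ means $a\le cb$ for a numerical constant $c$, independent of $E$, $d$, $U$ and $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Infinite values are allowed.

Let $H(\mu|\bp)$ be the relative entropy. We use the three distances
\[
D_\tv(\mu)=\sup_A|\mu(A)-\bp(A)|\ \le\ D_\ent(\mu)=\sqrt{H(\mu|\bp)/2}\ \le\ D_\infty(\mu)=\Big\|\frac{d\mu}{d\bp}-1\Big\|_\infty ,
\]
and the corresponding mixing times
\[
t_*(C)=\inf\Big\{t:\ \sup_{x\in E}D_*\big(P_t^C(x,\cdot)\big)\le\tfrac14\Big\},\qquad *\in\{\tv,\ent,\infty\}.
\]

\begin{definition}\label{D:profile}
For $k\ge1$ let $\mathcal P_k$ be the set of continuous probability densities $p$ with respect to $\bp$ such that $\bp(p>0)\le2^{-k}$ and $p\le2^{k+1}$. Set
\[
\Gamma_k=\inf_{p\in\mathcal P_k}I_0(p\bp),\qquad \Theta=\sum_{k\ge1}\frac1{\Gamma_k},\qquad S_*=\sup_{k\ge1}\frac{\omega_*(k)}{\Gamma_k},
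\]
where $\omega_\tv(k)=1$, $\omega_\ent(k)=\log(k+1)$ and $\omega_\infty(k)=k$.
\end{definition}

So $\Gamma_k$ is the least cost, per unit time, for the reversible process to stay in a set of mass about $2^{-k}$ while occupying that set evenly. The sequence $\Gamma_k$ need not be monotone.

\begin{theorem}\label{T:upper}
Assume {\bf (H)}. For every admissible $C$ and each $*\in\{\tv,\ent,\infty\}$,
\[
t_*(C)\lesssim\Theta+S_* .
\]
\end{theorem}

In dimension at least three these bounds are sharp for every target.

\begin{theorem}\label{T:lower}
Assume {\bf (H)} and $d\ge3$. Then
\[
\sup_Ct_\tv(C)\asymp\Theta,\qquad
\sup_Ct_\ent(C)\asymp\Theta+\sup_k\frac{\log(k+1)}{\Gamma_k},\qquad
\sup_Ct_\infty(C)\asymp\Theta+\sup_k\frac{k}{\Gamma_k}.
\]
The suprema may be taken over all admissible drifts or over those with compact support. In each case $\sup_Ct_*(C)\asymp t_*(0)+\Theta$.
\end{theorem}

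Hence, for $d\ge3$, the largest factor by which irreversibility can slow mixing is comparable to $1+\Theta/t_*(0)$.

\begin{remark}
Dropping the constraint $p\le2^{k+1}$ in Definition \ref{D:profile} gives the spectral profile $\Lambda_k$. The spectral profile bound \cite{GMT,Gri} reads $t_\infty\lesssim\sum_k1/\Lambda_k$. Since $\Lambda_j\le\Gamma_k$ for $j\le k$, we have $\Theta+S_\infty\le2\sum_k1/\Lambda_k$, so Theorem \ref{T:upper} implies that bound. The constraint keeps one small trap from being counted again at every larger mass. Fountoulakis and Reed \cite{FR} restricted the conductance profile for the same purpose. By Theorem \ref{T:lower}, when $d\ge3$ no bound valid for all drifts improves on Theorem \ref{T:upper} by more than a universal factor, for any target.
\end{remark}

The next result measures the possible loss on a fixed compact space.

\begin{theorem}\label{T:torus}
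Let $E=\R^d/\mathbb Z^d$ with $d\ge3$. There are constants $c_d,c_d'>0$ such that for all $h\ge1$,
\[
c_d\,h\le\sup\Big\{\frac{t_\tv(C)}{t_\tv(0)}:\ U\text{ smooth},\ \max U-\min U\le h,\ C\text{ admissible}\Big\}\le c_d'\,h .
\]
\end{theorem}

The drifts behind Theorems \ref{T:lower} and \ref{T:torus} are large and are designed to be slow. Our last result concerns the standard drift, with any strength.

\begin{theorem}\label{T:convex}
Let $d\ge2$ and $J(x_1,\dots,x_d)=(-x_2,x_1,0,\dots,0)$. There is a smooth $U$ on $\R^d$ with $\nabla^2U\ge \mathrm{Id}$ such that all the drifts $\delta J\nabla U$ are admissible and
\[
t_\tv(0)<\infty,\qquad t_\tv(\delta J\nabla U)=\infty\quad\text{for every }\delta\ne0 .
\]
\end{theorem}

\begin{remark}
The Hessian of this potential is unbounded, and the slow initial points are far from the mode. Theorem \ref{T:convex} is consistent with the known results: the exponential decay of relative entropy guaranteed by strong convexity holds for every $\delta$.
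\end{remark}

\section{Upper bounds for an arbitrary drift}\label{S:upper}

\subsection{Reductions and functional inequalities}
It suffices to prove Theorem \ref{T:upper} for $C$ with compact support. Indeed, on $\R^d$ the field $Ce^{-2U}$ is the divergence of a smooth antisymmetric matrix field. Cutting off this matrix field gives compactly supported admissible drifts that agree with $C$ on larger and larger balls. By non-explosion their kernels converge to $P_t^C(x,\cdot)$ in total variation. This shows that $\bp$ is invariant for $P^C_t$, and the bounds pass to the limit because each $D_*$ is weakly lower semicontinuous.

By the same semicontinuity and the Feller property, it suffices to prove the bounds uniformly over smooth initial densities $p_0$ that are bounded above and below by positive constants. For compactly supported $C$, the semigroup $P^C_t$ is analytic on $L^2$ with adjoint $P_t^{-C}$. The density $p_t=P_t^{-C}p_0$ of $X_t$ is smooth, obeys the same bounds as $p_0$, and for $t>0$ belongs to $H^1$ and is continuously differentiable in $t$ with values in $L^2$. If $\Psi'$ is locally Lipschitz on $(0,\infty)$, then $\int C\cdot\nabla\Psi(p_t)\,d\bp=0$, and therefore
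\begin{equation}\label{diss}
\frac d{dt}\int\Psi(p_t)\,d\bp=-\cE\big(p_t,\Psi'(p_t)\big).
\end{equation}

For a function $u$ and $j\ge1$ define the quantile $u_{[j]}=\inf\{s:\bp(u>s)\le2^{-j}\}$.

\begin{lemma}\label{L:levels}
For every continuous $u\in H^1$,
\[
\sum_{j\ge1}2^{-j-1}\,\Gamma_j\,\big(u_{[j+1]}-u_{[j]}\big)^2\le\cE(u).
\]
\end{lemma}

\begin{proof}
Suppose $u_{[j+1]}>u_{[j]}$, and let $g$ be the function $(u-u_{[j]})/(u_{[j+1]}-u_{[j]})$ truncated to $[0,1]$. Then $\bp(g>0)\le2^{-j}$ and $\|g\|_2^2\ge\bp(g=1)\ge2^{-j-1}$. Hence $g^2/\|g\|_2^2\in\mathcal P_j$ and $\Gamma_j\le2^{j+1}\cE(g)$. The gradient of $g$ is carried by $\{u_{[j]}<u<u_{[j+1]}\}$, and these sets are disjoint.
\end{proof}

Let $\lambda$ be the spectral gap of $\mathcal L_0$. The next lemma is a form of the standard capacity criteria, see \cite{BR} and \cite[Chapter 8]{BGL}.

\begin{lemma}\label{L:func}
We have $1/\lambda\lesssim S_\tv\le\Theta$, and $\operatorname{Ent}_{\bp}(u^2)\lesssim S_\infty\,\cE(u)$ for $u\in H^1$.
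\end{lemma}

\begin{proof}
Let $u\in H^1$ be continuous with median $0$ and $\|u\|_2=1$. Let $g$ be its positive or negative part, so that $g_{[1]}=0$. For $i\in\{0,1\}$ and $l\le j$ we have $j^i2^{-j}\le(1+j-l)2^{-(j-l)}\,l^i2^{-l}$. Young's convolution inequality and Lemma \ref{L:levels} give
\[
\sum_jj^i2^{-j}g_{[j+1]}^2\lesssim\sum_jj^i2^{-j}\big(g_{[j+1]}-g_{[j]}\big)^2\lesssim\cE(g)\,\sup_k\frac{k^i}{\Gamma_k}.
\]
For $i=0$ the left side bounds $\int g^2d\bp$, which gives the Poincar\'e inequality. For $i=1$ it bounds $\int g^2\log_+g^2\,d\bp$, because $g_{[j+1]}^2\le2^{j+1}$. The condition on the median is removed by Rothaus' inequality $\operatorname{Ent}_{\bp}((u+c)^2)\le\operatorname{Ent}_{\bp}(u^2)+2\|u\|_2^2$, $c\in\R$ \cite[Section 5.1]{BGL}.
\end{proof}

By \eqref{diss}, $P_t^{\pm C}$ contracts mean-zero functions in $L^2$ by the factor $e^{-\lambda t}$. Gross's proof of hypercontractivity \cite[Section 5.2]{BGL} also uses the dynamics only through \eqref{diss}. Thus, if $\operatorname{Ent}_{\bp}(u^2)\le S\cE(u)$ for all $u$, then for $q>1$
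\begin{equation}\label{hyper}
\|p_{t+s}\|_{q(s)}\le\|p_t\|_q,\qquad q(s)=1+(q-1)e^{4s/S}.
\end{equation}

\subsection{Decay of concentration}
Assume $\Theta<\infty$. Following Lov\'asz and Simonovits \cite{LS}, we track the largest probability of a set of given mass. We regularize this quantity so that its derivative is a Dirichlet form.

Let $\Psi(s)=s^2/2$ for $0\le s\le1$ and $\Psi(s)=s-1/2$ for $s\ge1$. For $n\ge2$ put $v_n=8^{-n}$ and
\[
M_n(t)=\min_{a>0}\Big\{\frac{av_n}2+\int a\Psi(p_t/a)\,d\bp\Big\}.
\]
We have $a\Psi(p/a)=\max_{0\le\varphi\le1}(p\varphi-a\varphi^2/2)$, with the maximum at $\varphi=\min(p/a,1)$. So the minimizer $a_n=a_n(t)$ is the unique number such that
\[
\varphi_n=\min(p_t/a_n,1)\quad\text{satisfies}\quad\int\varphi_n^2\,d\bp=v_n,
\]
and $M_n=\int p_t\varphi_n\,d\bp$. Set $m_n=a_nv_n$. Then
\begin{equation}\label{M1}
m_n\le M_n\le\min\big(1,v_n^{1/2}\|p_t\|_2\big),\qquad\int(p_t-a_n)_+\,d\bp\le M_n,\qquad\sup_{\bp(A)\le v_n}\int_Ap_t\,d\bp\le M_n,
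\end{equation}
where the last bound follows by taking $\varphi=1_A$. Taking $a=a_{n+1}$ in the definition of $M_n$ gives $M_n\le M_{n+1}+4m_{n+1}$, and so
\begin{equation}\label{M2}
M_n\le4\sum_{j>n}m_j .
\end{equation}
Each $M_n$ is a $1$-Lipschitz function of $p_t\in L^1$. It is therefore locally Lipschitz in $t>0$, uniformly in $n$. For $n\ge3$ let
\[
\tau_n=\sum_{j=3n-6}^{3n}\frac1{\Gamma_j},\qquad\text{so that}\qquad\sum_{n\ge3}\tau_n\le3\Theta .
\]

\begin{lemma}\label{L:ode}
For $n\ge3$ and almost every $t$,
\[
\tau_nM_n'\le-\frac1{128}\Big(m_n-\frac12m_{n-1}\Big)_+ .
\]
\end{lemma}

\begin{proof}
At a point of differentiability we may differentiate with $a=a_n$ held fixed. By \eqref{diss},
\[
M_n'=-\cE(p_t,\varphi_n)=-a_n\cE(\varphi_n)\le0 .
\]

Suppose first that $\bp(\varphi_n\ge1/4)\le v_n/2$. Then $\int_{\{\varphi_n<1/4\}}\varphi_n^2\,d\bp\ge v_n/2$, so
\[
\int\min(4p_t/a_n,1)^2\,d\bp\ge8v_n=v_{n-1}.
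\]
This gives $a_{n-1}\ge a_n/4$, that is, $m_{n-1}\ge2m_n$. The claim follows.

Otherwise $(\varphi_n)_{[3n+1]}\ge1/4$. Chebyshev's inequality gives $\bp(\varphi_n>1/8)\le64v_n$, so $(\varphi_n)_{[3n-6]}\le1/8$. By the Cauchy--Schwarz inequality and Lemma \ref{L:levels},
\[
\frac1{64}\le\cE(\varphi_n)\sum_{j=3n-6}^{3n}\frac{2^{j+1}}{\Gamma_j}\le\cE(\varphi_n)\,\frac{2\tau_n}{v_n}.
\]
Hence $\tau_nM_n'\le-m_n/128$.
\end{proof}

\begin{proposition}\label{P:master}
Let $2\le l<N$, and let $\beta>0$ satisfy $\beta\tau_n\le1/3$ for all $n>l$. Then
\[
M_N(t)\le36\,(2/3)^{N-l}+3\exp\big(5\beta\Theta-\beta t/2048\big).
\]
\end{proposition}

\begin{proof}
Let $b_n=1/3$ for $l<n\le N$ and $b_n=\beta\tau_n$ for $n>N$. Define $w_l=1$ and $w_n=w_{n-1}/(1-b_n)$. Then $w_n\le\frac32w_{n-1}$, $w_N=(3/2)^{N-l}$ and $\sup_nw_n\le w_Ne^{5\beta\Theta}$. Consider
\[
F=\sum_{n>l}b_nw_nM_n=\sum_{n>l}(w_n-w_{n-1})M_n .
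\]
We have $w_NM_N/3\le F\le w_Ne^{5\beta\Theta}$, and \eqref{M2} gives $F\le4\sum_{n>l}w_nm_n$. The last series converges by \eqref{M1}. Since $b_n\ge\beta\tau_n$, Lemma \ref{L:ode} yields, for almost every $t$,
\[
F'\le-\frac\beta{128}\sum_{n>l}w_n\Big(m_n-\frac12m_{n-1}\Big)
\le-\frac\beta{128}\Big(\frac14\sum_{n>l}w_nm_n-\frac34m_l\Big)\le-\frac\beta{2048}(F-12).
\]
So $F(t)\le12+w_N\exp(5\beta\Theta-\beta t/2048)$, and we divide by $w_N/3$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{T:upper}}
We may assume $\Theta+S_*<\infty$. For $N\ge4$ take $l=\lceil N/2\rceil$. If $n>l$, the seven indices in $\tau_n$ are at least $l$, so $\tau_n\le7S_*/\omega_*(l)\le14S_*/\omega_*(N)$. Apply Proposition \ref{P:master} with $\beta=\omega_*(N)/(42S_*)$. For every $K>0$ we obtain
\begin{equation}\label{tail}
M_N(t)\le54\,(2/3)^{N/2}+3e^{-K\omega_*(N)}\qquad\text{for all }N\ge4,\quad t\ge2048(5\Theta+42KS_*).
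\end{equation}

\emph{Total variation.} Given $\epsilon>0$, choose $N$ and $K$ so that the right side of \eqref{tail} is at most $\epsilon$. By \eqref{M1}, $p_t$ is the sum of a function bounded by $a_N\le8^N$ and a function with $L^1$ norm at most $\epsilon$. So $\|p_{t+s}-1\|_1\le2\epsilon+8^Ne^{-\lambda s}$. By Lemma \ref{L:func} there is $c(\epsilon)$, depending only on $\epsilon$, such that
\begin{equation}\label{l1}
\|p_t-1\|_1\le3\epsilon\qquad\text{for }t\ge c(\epsilon)\Theta .
\end{equation}

\emph{Entropy.} With $K=2$, \eqref{tail} gives $M_N\lesssim N^{-2}$ for all $N\ge4$. Let $p^*$ be the decreasing rearrangement of $p_t$ on $(0,1)$. Then $p^*(s)\le1/s$ and $\int_0^{v_n}p^*\,ds\le M_n$. Hence
\[
\int_0^{v_N}p^*\log p^*\,ds\le(\log8)\Big((N+1)M_N+\sum_{n>N}M_n\Big)\lesssim\frac1N .
\]
On $(v_N,1)$ we have $p^*\log p^*\le8^N|p^*-1|$. So $H(p_t\bp|\bp)\lesssim N^{-1}+8^N\|p_t-1\|_1$. Fix a large $N$ and apply \eqref{l1}.

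\emph{Uniform distance.} With $K=1$, \eqref{tail} gives $M_N\lesssim(2/3)^{N/2}$. Thus $p^*(s)\lesssim s^{\gamma-1}$ for a universal $\gamma>0$, and $\|p_t\|_q\lesssim1$ for a universal $q>1$. By \eqref{hyper}, the $L^2$ contraction and Lemma \ref{L:func}, there is $T\lesssim\Theta+S_\infty$ with $\|p_T-1\|_2\le1/2$. Let $\Pi f=\int f\,d\bp$. We have shown $\|P_T^{-C}-\Pi\|_{1\to2}\le1/2$. The same holds with $C$ in place of $-C$, so by duality $\|P_T^{-C}-\Pi\|_{2\to\infty}\le1/2$. Therefore $\|p_{2T}-1\|_\infty\le1/4$. \qed

\section{Drifts that attain the bounds}\label{S:lower}

Throughout this section $d\ge3$. Let $T$ be the supremum of $t_\tv(C)$ over compactly supported admissible drifts. In proving Theorem \ref{T:lower} we may assume $T<\infty$. By submultiplicativity,
\begin{equation}\label{submult}
\sup_xD_\tv\big(P_t^C(x,\cdot)\big)\le2^{-\lfloor t/s\rfloor}\qquad\text{for every }s>t_\tv(C).
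\end{equation}
For $C=0$ the spectral theorem gives $\lambda\ge(\log2)/t_\tv(0)>0$. For $p\in\mathcal P_k$ the variance of $\sqrt p$ is at least $1/2$, so $\Gamma_k\ge\lambda/2$. Cutoff functions show that $\Gamma_k<\infty$.

\subsection{Stirring prescribed sets}
Fix a Borel set $A$ and let $f=1_A-\bp(A)$. For a closed subspace $\cH\subset H^1$ containing the constants, let $u_\cH\in\cH$ be the mean-zero solution of
\begin{equation}\label{galerkin}
\cE(u_\cH,w)=\int fw\,d\bp\qquad\text{for all }w\in\cH .
\end{equation}

\begin{proposition}\label{P:stir}
Let $O_0,\dots,O_m$ be disjoint nonempty open sets, not necessarily connected. Let $\cH$ consist of the functions in $H^1$ that are almost everywhere constant on each $O_i$. Then $\|u_\cH\|_\infty\le2T$.
\end{proposition}

Step 1 of the proof is the usual large drift limit \cite{BHN,DLP,HNW}. Rapidly oscillating flows, as in Step 2, are used for acceleration in \cite{FLLX}. Joining distant sets by thin fibres, as in Step 3, is an idea from homogenization, see \cite{CS}.

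\begin{proof}
Call a subspace $\cH$ \emph{good} if $\|u_\cH\|_\infty\le2T$. Suppose that the subspaces $\cH_n$ are good and that
\begin{enumerate}
\item[(a)] every weak limit point of a bounded sequence $w_n\in\cH_n$ lies in $\cH$;
\item[(b)] every element of a dense subset of $\cH$ is a strong limit of a sequence $w_n\in\cH_n$.
\end{enumerate}
The functions $u_{\cH_n}$ are bounded in $H^1$, and their weak limit points solve \eqref{galerkin}. So $\cH$ is good.

\emph{Step 1: first integrals.} Let $C$ be admissible with compact support, and let $\mathcal N(C)=\{w\in H^1:C\cdot\nabla w=0\}$. The function $u_\delta=\int_0^\infty P_t^{\delta C}f\,dt$ satisfies $|u_\delta|\le2T$ by \eqref{submult}, and
\[
\cE(u_\delta,w)-\delta\int w\,C\cdot\nabla u_\delta\,d\bp=\int fw\,d\bp,\qquad w\in H^1 .
\]
Taking $w=u_\delta$ shows that $u_\delta$ is bounded in $H^1$. Dividing by $\delta$ shows that its weak limit points as $\delta\to\infty$ lie in $\mathcal N(C)$. For $w\in\mathcal N(C)$ the drift term vanishes by antisymmetry. So $\mathcal N(C)$ is good.

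\emph{Step 2: connected sets.} A connected open set $O$ contains a connected open subset $O'$ of full measure in $O$ that is covered by one chart. On a manifold, take the complement of the cut locus of a point for a complete metric on $O$. Write $\bp=\varrho\,dx$ in this chart.

For $1\le i\le d$ choose a smooth nonzero $\mathbb Z^d$-periodic function $\alpha_i$ that does not depend on $x_i$ and is supported near the lines
\[
\{x:\ x_l\equiv i/(d+1)\ (\mathrm{mod}\ 1)\text{ for all }l\ne i\}.
\]
Since $d\ge3$, we can take the supports disjoint. Let $i'=i+1$ modulo $d$. Let $\chi_n\in C_c^\infty(O')$ equal $1$ on open sets that increase to $O'$. The field
\[
C_n=\frac1\varrho\sum_{i=1}^d\Big[\partial_{i'}\big(\chi_n\,\alpha_i(n\,\cdot)\big)\,e_i-\partial_i\big(\chi_n\,\alpha_i(n\,\cdot)\big)\,e_{i'}\Big]
\]
is admissible. On those open sets, $\varrho C_n=n\sum_i(\partial_{i'}\alpha_i)(nx)\,e_i$.

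Let $w_n\in\mathcal N(C_n)$ converge weakly to $w$, and hence strongly in $L^2_{\rm loc}$. The function $b_i=(\partial_{i'}\alpha_i)^2$ has positive mean and does not depend on $x_i$. For $\zeta\in C_c^\infty(O')$ and large $n$ we have $b_i(nx)\,\partial_iw_n=0$ on the support of $\zeta$, so
\[
\int w_n\,b_i(nx)\,\partial_i\zeta\,dx=0 .
\]
Letting $n\to\infty$ gives $\partial_iw=0$ on $O'$ for every $i$. Thus $w$ is almost everywhere constant on $O$. If all the sets $O_i$ are connected, we add the fields constructed in each of them. Then (a) holds for $\cH_n=\mathcal N(C_n)$, and $\cH\subset\cH_n$. So the proposition holds for connected sets.

\emph{Step 3: general sets.} Suppose that each $O_i$ has finitely many components. Choose a compact smooth curve $\gamma_i$ meeting all the components of $O_i$. As $d\ge3$, general position makes these curves disjoint. Moreover they have zero capacity and do not disconnect any connected open set. So there are smooth functions $0\le\chi_i^n\le1$, equal to $1$ near $\gamma_i$, whose supports are disjoint and shrink to $\gamma_i$, such that $\|\chi_i^n\|_{H^1}\to0$. Let $O_i^n$ be the component containing $\gamma_i$ of
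\[
\operatorname{int}\{\chi_i^n=1\}\cup\Big(O_i\setminus\bigcup_{j\ne i}\operatorname{supp}\chi_j^n\Big).
\]
These sets are disjoint, open and connected, so the corresponding spaces $\cH_n$ are good.

A small closed ball in $O_i\setminus\bigcup_j\gamma_j$ can be joined to $\gamma_i$ by a path in $O_i\setminus\bigcup_{j\ne i}\gamma_j$. It therefore lies in $O_i^n$ for all large $n$. This gives (a). If $w\in\cH$ is bounded and equals $c_i$ on $O_i$, then $w+\sum_i\chi_i^n(c_i-w)$ belongs to $\cH_n$ and converges to $w$ in $H^1$. This gives (b).

In general, replace each $O_i$ by the union of its first $n$ components. The resulting good spaces decrease to $\cH$, so (a) and (b) hold once more.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{T:lower}}
We first prove $T\gtrsim\Theta$, by arranging the traps in a nested family and stirring the regions between their barriers.

\emph{Choice of scales.} Fix $K$. Call $k\le K$ a record if $2^{k/2}/\Gamma_k\ge2^{j/2}/\Gamma_j$ for all $j<k$. If $k$ is the last record not exceeding $j$, then $1/\Gamma_j\le2^{-(j-k)/2}/\Gamma_k$. So the records carry at least a quarter of $\sum_{k\le K}1/\Gamma_k$. Keeping either the even or the odd records, we obtain $k_1<\dots<k_m$ with
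\begin{equation}\label{scales}
\sum_i\frac1{\Gamma_{k_i}}\ge\frac18\sum_{k\le K}\frac1{\Gamma_k},\qquad\sum_i2^{-k_i}\le\frac23,\qquad2^{-k_j}\Gamma_{k_j}\le2^{-(j-i)}\,2^{-k_i}\Gamma_{k_i}\quad(i\le j).
\end{equation}
Choose $p_i\in\mathcal P_{k_i}$ with $I_0(p_i\bp)\le2\Gamma_{k_i}$ and put $g_i=\min\big(1,(2^{1-k_i}p_i)^{1/2}\big)$. The set $\{g_i<1\}$ contributes at most $1/2$ to $\int p_i\,d\bp$, and $p_i\le2^{k_i+1}$. Hence
\[
\bp(g_i=1)\ge2^{-k_i-2},\qquad\bp(g_i>0)\le2^{-k_i},\qquad\cE(g_i)\le2^{2-k_i}\Gamma_{k_i}.
\]

\emph{Nesting.} For $l\ge0$ let $\sigma_l$ be $0$ on $[0,\frac1{l+2}]$, $1$ on $[\frac1{l+1},1]$, and linear in between. Define
\[
h_i=\max_{j\ge i}\sigma_{j-i}(g_j),\qquad\psi=\sum_{i=1}^mh_i .
\]
If $h_{i+1}>0$ at a point, then $h_i=1$ there. So $h_i$ is $\psi-i+1$ truncated to $[0,1]$, and $\psi\ge i$ on $\{g_i=1\}$. By \eqref{scales},
\[
\cE(h_i)\le\sum_{j\ge i}(j-i+2)^4\,\cE(g_j)\lesssim2^{-k_i}\Gamma_{k_i}.
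\]
Take $A=\{\psi>0\}$, so that $\bp(A)\le2/3$, and $O_i=\{|\psi-i|<1/4\}$ for $0\le i\le m$. These sets are open and nonempty, because $\psi$ is continuous and takes the values $0$ and $m$. Let $u=u_\cH$ be as in Proposition \ref{P:stir}, and let $c_i$ be its value on $O_i$.

\emph{The increments of $u$.} Let $w_i$ minimize $\cE$ among the functions equal to $0$ on $\{\psi<i-\frac34\}$ and to $1$ on $\{\psi>i-\frac14\}$. Then $w_i\in\cH$, $0\le w_i\le1$ and $\cE(w_i)\le4\cE(h_i)$. Let $z$ equal $0$ on the first of these two sets, $c_i-c_{i-1}$ on the second, and $u-c_{i-1}$ elsewhere. Since $u$ is constant on $O_{i-1}$ and on $O_i$, we have $z\in H^1$. The function $z-(c_i-c_{i-1})w_i$ vanishes on both sets, so it is $\cE$-orthogonal to $w_i$. As $w_i$ vanishes outside $A$,
\[
(c_i-c_{i-1})\,\cE(w_i)=\cE(z,w_i)=\cE(u,w_i)=\big(1-\bp(A)\big)\int w_i\,d\bp\ge\tfrac13\,2^{-k_i-2}.
\]
Thus $c_i-c_{i-1}\gtrsim1/\Gamma_{k_i}$. Proposition \ref{P:stir} gives
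\[
4T\ge c_m-c_0\gtrsim\sum_{k\le K}1/\Gamma_k ,
\]
and letting $K\to\infty$ we get $T\gtrsim\Theta$.

\emph{The remaining terms.} These are already present when $C=0$. Let $p\in\mathcal P_k$, $\varphi=\sqrt p$ and $\nu=\varphi\bp/\|\varphi\|_1$. By the spectral theorem and Jensen's inequality,
\[
(\nu P_t^0)(p>0)\ge\frac{\int\varphi P_t^0\varphi\,d\bp}{\|\varphi\|_1\|\varphi\|_\infty}\ge2^{-1/2}e^{-tI_0(p\bp)}.
\]
If $t>t_\infty(0)$, the left side is at most $\frac542^{-k}$, so $t\Gamma_k\ge(k-1)\log2$. If $t>t_\ent(0)$, then $H(\nu P_t^0|\bp)\le1/8$ by convexity. The inequality $\mu(B)\log(1/\bp(B))\le H(\mu|\bp)+\log2$ then bounds the left side by $6/(5k)$, so $t\Gamma_k\ge\log(k/2)$. The terms with $k\le2$ are controlled by $\Theta$. Hence $S_*\lesssim t_*(0)+\Theta$ in all three cases. Since $t_*\ge t_\tv$, Theorem \ref{T:upper} gives
\[
\Theta+S_*\lesssim\Theta+t_*(0)\lesssim\sup_Ct_*(C)\lesssim\Theta+S_* ,
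\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{T:torus}}
In this subsection constants may depend on $d$.

\emph{Upper bound.} The density of $\bp$ lies between $e^{-2h}$ and $e^{2h}$. Comparison with Lebesgue measure gives $\lambda\lesssim e^{2h}$. The Faber--Krahn inequality on the torus gives $\Gamma_k\gtrsim e^{-4h}2^{2k/d}$ once $e^{2h}2^{-k}\le1/2$. So $\Gamma_k\ge\lambda2^{k/d}$ when $k$ exceeds a constant multiple of $h$. Together with $\Gamma_k\ge\lambda/2$, this gives $\Theta\lesssim h/\lambda\lesssim h\,t_\tv(0)$. Now apply Theorem \ref{T:upper}.

\emph{Lower bound.} We may assume that $h$ is large. Let $N=\lfloor h/2\rfloor$ and $r=2^{-N}$. Choose points $x_1,\dots,x_N\in B(0,1/10)$ at mutual distance at least $1/(10N)$. Let $q$ be smooth and nonincreasing, equal to $1$ on $[0,1/4]$ and to $r^2$ on $[1/2,3/4]$. Let $q_j$ be smooth, equal to $2^{-j}q$ on $[0,3/4]$, nondecreasing on $[3/4,1]$, and equal to $1$ on $[1,\infty)$. Put $e^{-2U}=q_j(|x-x_j|/r)$ on $B(x_j,r)$ and $U=0$ elsewhere. The oscillation of $U$ is at most $h$.

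Let $u$ be $1$ on $B(x_j,r/2)$, $0$ outside $B(x_j,3r/4)$, and linear in the radius in between. Then
\[
\cE(u)\lesssim2^{-j}r^d\asymp\bp(u=1),\qquad\bp(u>0)\le2\bp(u=1).
\]
Define $k$ by $2^{-k-2}<\bp(u=1)\le2^{-k-1}$. Then $u_{[k]}=0$ and $u_{[k+2]}=1$, so Lemma \ref{L:levels} gives $\min(\Gamma_k,\Gamma_{k+1})\lesssim1$. Distinct $j$ give distinct $k$. Hence $\Theta\gtrsim N$, and by Theorem \ref{T:lower} it remains to show $t_\tv(0)\lesssim1$.

For $s'\le s$ we have $q_j(s')\le r^{-2}q_j(s)$. So the mean exit time of the reversible process from $B(x_j,2r)$ is at most
\[
2r^2\int_0^2\frac1{q_j(s)s^{d-1}}\int_0^sq_j(s')(s')^{d-1}\,ds'\,ds\lesssim1 .
\]
Outside the balls $B(x_j,r)$ the process is a Brownian motion. Start it in $B(0,1/5)\setminus\bigcup_jB(x_j,2r)$. It hits $\bigcup_jB(x_j,r)$ before leaving $B(0,1/5)$ with probability at most $2^{2-d}+N(20Nr)^{d-2}\le2/3$. Let $D$ be the ball of radius $1/10$ centred at $(\frac12,\dots,\frac12)$. From outside $B(0,1/5)$, the process hits $D$ before $B(0,1/8)$ with probability bounded below. Repeated trials show that the mean hitting time of $D$ is $\lesssim1$ from every point.

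For $y\in\overline D$ we have $P_1^0(y,\cdot)\gtrsim\bp|_D$. By reversibility, $\int_DP_s^0(y,D)\,\bp(dy)\ge\bp(D)^2$ for all $s\ge0$. The strong Markov property now gives $P_t^0(x,\cdot)\gtrsim\bp|_D$ for all $x$, at some time $t\lesssim1$. Doeblin's theorem yields $t_\tv(0)\lesssim1$. \qed

\section{A strongly convex potential}\label{S:convex}

We take $d=2$ until the last paragraph of this section. The potential is made of concentric stages. Each stage has a narrow valley along which motion is slow, and successive valleys are almost perpendicular. A gradient trajectory that runs down one valley meets the next one near its centre, and so avoids almost all of it. The drift can turn the trajectory so that it enters the next valley at its far end.

\subsection{One stage}
Let $0<w\le1/16$, $G=w^{-2}$ and $g\ge w^{-4}$. Let $\rho$ be smooth, even and convex, with $\rho=0$ on $[-w,w]$ and $\rho'=G$ on $[w+w^2,\infty)$. Then
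\begin{equation}\label{ridge}
G(|s|-w-w^2)\le\rho(s)\le G(|s|-w)_+ .
\end{equation}
Fix a smooth convex $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi'=1$ on $[1,\infty)$. With polar coordinates $(r,\theta)$, set
\[
A=r+\rho(x_2),\qquad B=g(r-1),\qquad V=V_{w,g}=A+\Phi(B-A)+\tfrac12r^2 .
\]
The map $(A,B)\mapsto A+\Phi(B-A)$ is convex and nondecreasing in each variable. So $V-r^2/2$ is convex, and it is smooth away from $0$. With $\phi=\Phi'(B-A)\in[0,1]$,
\begin{equation}\label{grad}
\nabla V=(1-\phi+g\phi+r)\,\frac xr+(1-\phi)\,\rho'(x_2)\,e_2 .
\end{equation}
For $r\le1$ we have $\phi=0$. For $r\ge1+w$ we have $B-A\ge1$ and $\phi=1$. In particular $V$ is radial for $r\le w$ and for $r\ge1+w$.

Consider the equation
\begin{equation}\label{flow}
\dot x=-\nabla V+\delta J\nabla V,
\end{equation}
and let $Z=\theta+\delta\log r$, with $\theta$ continuous along the trajectory. Direct computation gives
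\begin{equation}\label{ident}
\dot V=-|\nabla V|^2,\qquad\frac d{dt}(x_1-\delta x_2)=-(1+\delta^2)\,\partial_1V,\qquad\dot Z=-(1+\delta^2)\,\frac{\partial_\theta V}{r^2}.
\end{equation}
Since $\partial_rV\ge1$, every trajectory reaches $0$ in finite time. Once it is in the disc $\{r\le w\}$ it stays there, and $Z$ is constant.

\begin{lemma}\label{L:rev}
Let $\delta=0$. A trajectory starting in $\{r\le2\}$ reaches $0$ within time $2$. If it starts at $r=2$ with angle $\theta_0$, it reaches $0$ within time $2|\cos\theta_0|+3w$. If moreover $|\cos\theta_0|\ge\sqrt w$, then $|x_2/x_1|\le3\sqrt w$ when $0<r\le w$.
\end{lemma}

\begin{proof}
By \eqref{grad}, $\dot r\le-1$, and $|x_1|$, $|x_2|$ and $|x_2/x_1|$ are nonincreasing. While $|x_2|\ge2w$, it decreases at rate at least $\min(gw,G)=w^{-2}$. So the first time $t_1$ with $|x_2|\le2w$ is at most $2w^2$. At that time $r\le2|\cos\theta_0|+2w$, which gives the time bound.

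While $r\ge1$ we have $|x_1|\ge|\cos\theta_0|$, and in the unit disc $|\dot x_1|\le2$. Hence $|x_1(t_1)|\ge|\cos\theta_0|-4w^2$. If $|\cos\theta_0|\ge\sqrt w$, then $|x_2/x_1|\le2w/(\sqrt w-4w^2)\le3\sqrt w$ from time $t_1$ on.
\end{proof}

\begin{lemma}\label{L:irr}
Let $\delta\ne0$ and $c_\delta=1/(8+8\delta^2)$. There are $\eta>0$, $w_0>0$ and $z\in\R$, depending only on $\delta$, with the following property. Let $w\le w_0$, and let a trajectory start at $r=2$ with $Z$ within $\eta$ of a multiple of $\pi$. Then it needs time at least $c_\delta$ to reach $\{r\le w\}$. In that disc $Z$ is within $4|\delta|w$ of $z+\delta\log w$, modulo $\pi$.
\end{lemma}

\begin{proof}
By reflection in the $x_1$-axis we may assume $\delta>0$. Choose $\eta$ with $6\eta<\delta$ and $3\eta(1+2\delta)\le1/4$. Throughout, $w$ is small in terms of $\delta$.

\emph{Entering the valley.} The quantity $Z$ is constant until $B-A$ first equals $1$. At that time $1<r\le1+w$, so $|x_2|\le2\eta$ and $V\le3+2\eta G$. Since $V$ decreases and $V\ge\rho(x_2)$, \eqref{ridge} gives $|x_2|\le3\eta$ from then on.

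Let $t_1$ be the last time at which $r=1$. By the symmetry $x\mapsto-x$ we may assume $|\theta(t_1)|<\pi/2$. After $t_1$ we have $V=r+r^2/2+\rho(x_2)$ and $|\partial_1V|\le2$. The second identity in \eqref{ident} gives
\[
x_1\ge1-3\eta(1+2\delta)-\tfrac14\ge\tfrac12\qquad\text{on }[t_1,t_1+c_\delta].
\]
This proves the time bound. It also shows that $\theta<\theta_*:=\arctan\delta$ on this interval.

We have $V(t_1)\le2+G$, and after $t_1$ we have $|\nabla V|\ge G$ wherever $|x_2|\ge w+w^2$. So $|x_2|\le w+w^2$ at some time before $t_1+c_\delta$. At that time $V\le5/2$, and \eqref{ridge} gives
\begin{equation}\label{confine}
|x_2|\le w+4w^2\qquad\text{for }t\ge t_1+c_\delta .
\end{equation}

\emph{Leaving the valley.} Let $F(\theta)=\theta+\delta\log(w/|\sin\theta|)$. Then $|x_2|>w$ if and only if $Z>F(\theta)$. On $(0,\infty)$ the function $F$ has its minimum at $\theta_*$, with value
\[
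F_*=z+\delta\log w,\qquad z=\theta_*-\delta\log\sin\theta_* .
\]
On $[\pi/2,\infty)$ we have $F\ge F_*+c'$, where $c'>0$ depends only on $\delta$. After $t_1$,
\[
\dot Z=-(1+\delta^2)\,\rho'(x_2)\,x_1/r^2 .
\]
On the coordinate axes $\nabla V$ is radial and $\dot\theta>0$. So $\theta$ crosses multiples of $\pi/2$ only upwards, and in particular $\theta>-\pi/2$ after $t_1$.

The quantity $Z$ can decrease only when $|x_2|>w$ and $x_1x_2>0$. This forces $\theta>0$ and $Z>F_*$. Since $Z(t_1)>F_*$ for small $w$, we have $Z\ge F_*$ at all later times. As $r\to0$, it follows that $\theta\to\infty$. So $\theta=\theta_*$ at some time $t_2>t_1+c_\delta$, and \eqref{confine} gives $Z(t_2)\le F_*+4\delta w$.

After $t_2$ we have $\theta>0$. Now $Z$ can increase only when $|x_2|>w$ and $x_1x_2<0$, which forces $\theta>\pi/2$ and $Z>F_*+c'$. If $4\delta w<c'$, we conclude that $F_*\le Z\le F_*+4\delta w$ after $t_2$.
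\end{proof}

\subsection{Completion of the proof of Theorem \ref{T:convex}}
Let $w_1=1/16$ and $w_{k+1}=w_k^4$. Given numbers $\kappa_k\ge3$, to be chosen below, put
\[
R_0=1,\qquad g_k=\kappa_k/w_{k+1},\qquad R_{k+1}=g_kR_k\qquad(k\ge0).
\]
Then $g_k\ge w_k^{-4}$ for $k\geq1$. Let $Q_1$ be the identity, and let $Q_{k+1}$ be $Q_k$ composed with the rotation by the angle $\beta_k=\arccos(2\sqrt{w_k})$. For $k\ge1$, stage $k$ is the annulus $2R_{k-1}\le|x|\le2R_k$, on which we set
\[
U(x)=R_k^2\,V_{w_k,g_k}\big(Q_k^{-1}x/R_k\big)+\text{constant}.
\]
Near $|x|=2R_k$ the formulas for stages $k$ and $k+1$ both give $\nabla U=(R_{k+1}+|x|)\,x/|x|$. So the constants can be chosen to make $U$ smooth. On $|x|\le2$ take $\nabla U=(a(|x|)+|x|)\,x/|x|$, where $a$ is smooth and nondecreasing, $a=0$ near $0$ and $a=R_1$ near $2$. Then $U$ is smooth on $\R^2$ and $\nabla^2U\ge\mathrm{Id}$. In the coordinates $Q_k^{-1}x/R_k$, the flow of $-\nabla U+\delta J\nabla U$ in stage $k$ is \eqref{flow}, with no change of time.

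On each annulus $2R_k\le|x|\le3R_k$ the potential is radial and increasing. Take a smooth radial function $f$ with bounded Laplacian that increases by $1$ across each of these annuli and is constant between them. Then $f\to\infty$ and $\mathcal L_{\delta J\nabla U}f\le\Delta f/2$. So there is no explosion, and all the drifts $\delta J\nabla U$ are admissible.

\emph{The reversible sampler.} Suppose that a gradient trajectory enters stage $k+1$ with $|\cos\theta_0|\ge\sqrt{w_{k+1}}$. By Lemma \ref{L:rev} it leaves within the angle $3\sqrt{w_{k+1}}\le\sqrt{w_k}$ of the axis of that valley. It therefore enters stage $k$ with
\[
\sqrt{w_k}\le|\cos\theta_0|\le3\sqrt{w_k},
\]
and by induction the same holds in all lower stages. Thus, apart from the stage where it starts and at most one other, a trajectory spends time at most $9\sqrt{w_k}$ in stage $k$. Every gradient trajectory $y_t$ consequently satisfies $|y_{T_0}|\le2$, where $T_0=4+9\sum_k\sqrt{w_k}$.

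Let $X_t$ be the reversible diffusion with $X_0=y_0$. By It\^o's formula and convexity, $\mathbb E|X_{T_0}-y_{T_0}|^2\le2T_0$. So $X_{T_0}$ lies in a fixed ball with probability at least $1/2$, for every initial point. The transition density is continuous and positive, so Doeblin's condition holds and $t_\tv(0)<\infty$. This is true for any choice of the $\kappa_k$.

\emph{Choice of the $\kappa_k$.} Let $(q_n)_{n\ge1}$ list the rationals in $[3,\infty)$, each infinitely often. Set $\kappa_0=3$ and $\kappa_k=q_n$ for $n^2<k<(n+1)^2$. We call the $2n$ stages with these indices block $n$. Put
\[
\ell_n=w_{n^2+1}R_{n^2+1}=\kappa_{n^2}R_{n^2},\qquad L_n=R_{(n+1)^2-1}.
\]
The annulus $\frac23\le|y|\le3L_n/\ell_n$, and the gradient of $y\mapsto\ell_n^{-2}U(\ell_ny)$ on it, do not depend on the remaining numbers $\kappa_{m^2}$. The process $X_t/\ell_n$ has this rescaled potential and the noise $W_t/\ell_n$. By Gronwall's inequality we can therefore choose $\kappa_{n^2}\ge3$ so large that the following holds. For $|\delta|\le n$ and any initial point in $\mathcal A_n=\{\ell_n\le|x|\le2L_n\}$, with probability at least $3/4$ the diffusion stays within $\ell_n/3$ of the deterministic trajectory, until time $n$ or until that trajectory leaves $\mathcal A_n$. This completes the definition of $U$.

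\emph{The irreversible samplers.} Fix $\delta\ne0$ and take $\eta$ and $z$ from Lemma \ref{L:irr}. Choose a rational $q\ge3$ such that $z+\pi/2+\delta\log q$ is within $\eta/2$ of a multiple of $\pi$. Let $n$ be large with $q_n=q$. Start a deterministic trajectory at a point $x$ with $|x|=2L_n$ and with $Z=0$ in the coordinates of the outermost stage of block $n$.

Passing from the coordinates of stage $k+1$ to those of stage $k$ adds $\beta_k+\delta\log g_k$ to $Z$. Suppose that both stages belong to block $n$ and that Lemma \ref{L:irr} applies in stage $k+1$. Then the trajectory enters stage $k$ with
\[
Z=z+\beta_k+\delta\log q+O(|\delta|w_{k+1})\pmod\pi .
\]
Since $\beta_k\to\pi/2$, the lemma applies in stage $k$ as well. By induction it applies in all $2n$ stages, and the trajectory remains in $\mathcal A_n$ up to time $t_n=2nc_\delta\le n$. Hence
\[
P_{t_n}^{\delta J\nabla U}\big(x,\{|y|\ge2\ell_n/3\}\big)\ge\tfrac34 .
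\]
The $\bp$-measure of this set tends to $0$. So $t_\tv(\delta J\nabla U)\ge t_n$ for arbitrarily large $n$, and the mixing time is infinite.

For $d\ge3$ add $\sum_{i\ge3}(x_i^2/2+x_i^4)$ to $U$. The gradient flow still reaches a fixed ball in bounded time, so $t_\tv(0)<\infty$ as before. The first two coordinates evolve as above, so $t_\tv(\delta J\nabla U)=\infty$. \qed

\section{Conclusions}

An irreversible drift cannot worsen the spectral gap, the asymptotic variance or the rate function of a Langevin sampler, but it can lengthen the mixing time. This happens even for the standard drift and a strongly convex potential. In dimension at least three the worst mixing time is determined, up to universal constants, by the reversible rate function through the numbers $\Gamma_k$. In dimension two we have proved the upper bounds only. The proof of the lower bounds joins traps by disjoint curves, which is not always possible on a surface, and we leave the corresponding formula for surfaces open.

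\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BR} F. Barthe and C. Roberto, Sobolev inequalities for probability measures on the real line, \emph{Studia Math.} 159 (2003).

\bibitem{BHN} H. Berestycki, F. Hamel and N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, \emph{Comm. Math. Phys.} 253 (2005).

\bibitem{CS} M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002).

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v s, Diffusion and mixing in fluid flow, \emph{Ann. of Math.} 168 (2008).

\bibitem{DP} J. Ding and Y. Peres, Sensitivity of mixing times, \emph{Electron. Commun. Probab.} 18 (2013).

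\bibitem{DLP} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis, Variance reduction using nonreversible Langevin samplers, \emph{J. Stat. Phys.} 163 (2016).

\bibitem{FLLX} Y. Feng, L. Li, J.-G. Liu and X. Xu, Accelerating sampling via asymptotic relaxation enhancing flows, arXiv:2604.23981.

\bibitem{FR} N. Fountoulakis and B. A. Reed, Faster mixing and small bottlenecks, \emph{Probab. Theory Related Fields} 137 (2007).

\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, Mixing time bounds via the spectral profile, \emph{Electron. J. Probab.} 11 (2006).

\bibitem{Gri} A. Grigor'yan, Heat kernel upper bounds on a complete non-compact manifold, \emph{Rev. Mat. Iberoamericana} 10 (1994).

\bibitem{Her} J. Hermon, On sensitivity of uniform mixing times, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018).

\bibitem{HP} J. Hermon and Y. Peres, A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities, \emph{Probab. Theory Related Fields} 170 (2018).

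\bibitem{HRR} E. Hess-Childs, R. Raqu\'epas and K. Rowan, Divergence-free drifts decrease concentration, arXiv:2503.16723.

\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating diffusions, \emph{Ann. Appl. Probab.} 15 (2005).

\bibitem{HNW} C.-R. Hwang, R. Normand and S.-J. Wu, Variance reduction for diffusions, \emph{Stochastic Process. Appl.} 125 (2015).

\bibitem{INRZ} G. Iyer, A. Novikov, L. Ryzhik and A. Zlato\v s, Exit times of diffusions with incompressible drift, \emph{SIAM J. Math. Anal.} 42 (2010).

\bibitem{Koz} G. Kozma, On the precision of the spectral profile, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 3 (2007).

\bibitem{LK} L. Lov\'asz and R. Kannan, Faster mixing via average conductance, \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem{LS} L. Lov\'asz and M. Simonovits, Random walks in a convex body and an improved volume algorithm, \emph{Random Structures Algorithms} 4 (1993).

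\bibitem{MP} B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds, \emph{Probab. Theory Related Fields} 133 (2005).

\bibitem{RS} L. Rey-Bellet and K. Spiliopoulos, Irreversible Langevin samplers and variance reduction: a large deviations approach, \emph{Nonlinearity} 28 (2015); arXiv:1404.0105.

\bibitem{RS2} L. Rey-Bellet and K. Spiliopoulos, Variance reduction for irreversible Langevin samplers and diffusion on graphs, \emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{ZMSZ} Q. J. Zhu, Y. Marzouk, K. Spiliopoulos and B. Zhang, Optimizing irreversible perturbations of the unadjusted Langevin algorithm, arXiv:2606.05324.

\end{thebibliography}
\end{document}
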